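# The Price of Certainty in On-the-Fly Property Checking: A Dichotomy for Linear Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** On-the-fly property checking puts a Boolean combination of networks and requirements inside a single black box and tests whether its language is empty. An answer of "empty" only bounds the probability of an error. This paper determines, up to lower-order factors in the exponent, how many queries it takes to exclude errors altogether. The components are linear second-order recurrent neural networks with $n$ hidden units and outputs exactly in $\{0,1\}$, and some of them may be known to the checker. If the components can be queried separately, $2^{O(n)}$ queries always suffice. If only the combination can be queried, every fixed Boolean function that depends on an unknown component falls into one of two cases. Functions satisfying an explicit lattice condition, such as equivalence, need $2^{\Theta(n)}$ queries. All others need $2^{n^{2-o(1)}}$, which nearly matches the enumeration of all networks. Language inclusion is in the second case, even when the requirement is a known deterministic automaton. The lower bound is unconditional and applies to adaptive randomized algorithms.

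**Keywords:** recurrent neural networks; black-box checking; weighted automata; query complexity

## 1. Introduction

A recurrent neural network (RNN) that classifies sequences defines a language $C$, and many requirements on the network say that some derived language is empty. The network satisfies a property $P$ when $C\cap\overline P$ is empty. Two networks are equivalent when their symmetric difference is empty.

Mayr, Yovine and Visca [1] compare two ways of checking such requirements. *Post-learning verification* extracts a model of the network and then analyzes the model. *On-the-fly checking* applies a learning algorithm, Bounded-$L^*$ [2,3], directly to the error language $\Psi$, and sees only whether a word belongs to $\Psi$. They prove that both approaches give the same probably approximately correct (PAC) assurance. A nonempty on-the-fly output proves that an error exists. An empty output that passes the equivalence test shows, with confidence $1-\delta$, that errors have probability at most $\epsilon$.

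It is natural to ask whether the second guarantee can be improved to the absence of errors. As in classical black-box checking [4], this requires a bound on the size of the components. We take them to be linear second-order RNN [5] with $n$ hidden units and outputs exactly in $\{0,1\}$. This class contains all deterministic and all unambiguous finite automata (DFA and UFA) with $n$ states. For this class, post-learning verification decides emptiness with $2^{O(n)}$ queries.

The paper makes two contributions. First, we construct a requirement, given by an $n$-state DFA, against which every on-the-fly algorithm needs $2^{n^{2-o(1)}}$ queries to decide inclusion. One query for each possible network would be $2^{O(n^2)}$ queries, so no learning algorithm or sampling distribution can do much better than enumeration.

Second, we classify all Boolean combinations, with any subset of the components known to the checker. For each fixed combination that depends on an unknown component, the cost is $2^{\Theta(n)}$ if the combination is *balanced* and $2^{n^{2-o(1)}}$ otherwise. Balance is a decidable condition adapted from Chen, Jansen and Pieterse [6], and its sufficiency follows from standard algebra. The main work is to show that every failure of balance forces nearly the largest possible cost. The proof combines Behrend's spheres [7] with a signed sum of automata.

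Section 2 defines the networks, and Section 3 defines the two kinds of checker. Section 4 proves the dichotomy and derives its consequences for PAC guarantees. Section 5 applies it to concrete verification problems. Section 6 discusses related work, and Section 7 concludes.

## 2. Linear Recurrent Neural Networks

Fix a finite alphabet $\Sigma$ with at least two letters, and let $\lambda$ be the empty word. We identify a language with its indicator function. Logarithms are in base 2.

A *linear second-order RNN* with $n$ hidden units, or simply a *network*, consists of vectors $h_0,o\in\mathbb R^n$ and matrices $U_\sigma\in\mathbb R^{n\times n}$ for $\sigma\in\Sigma$. It computes the function $F$ given by

$$h(\lambda)=h_0,\qquad h(u\sigma)=h(u)U_\sigma,\qquad F(u)=\langle h(u),o\rangle .$$

These are exactly the real weighted automata with $n$ states [5]. We say that $F$ has *dimension* at most $n$. Constants have dimension at most 1. Running networks in parallel shows that the dimension of a linear combination is at most the sum of the dimensions.

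Let $\mathcal C_n$ be the class of languages of dimension at most $n$. A UFA is a nondeterministic automaton with at most one accepting run on each word. Its transition matrices count accepting runs, so the language of an $n$-state UFA belongs to $\mathcal C_n$.

The next two lemmas use standard arguments on rational series [8]. We include the proofs for completeness.

**Lemma 1.** *Every $C\in\mathcal C_n$ is computed by a network with $n$ hidden units and integer weights. Moreover, $C$ is regular, and $|\mathcal C_n|\le 2^{|\Sigma|n^2+2n}$.*

**Proof.** The functions $C_u:v\mapsto C(uv)$ span a real vector space of some dimension $d\le n$. Choose $d$ words such that evaluation at them is injective on this space. This evaluation embeds the additive group $G$ generated by the $C_u$ in $\mathbb Z^d$. Hence $G$ is free of rank at most $n$.

For each letter $\sigma$, the map sending $F$ to $v\mapsto F(\sigma v)$ is an endomorphism of $G$. The map $F\mapsto F(\lambda)$ is a homomorphism from $G$ to $\mathbb Z$. Writing these maps and $C_\lambda$ in a basis of $G$, and padding with zeros, gives the integer network.

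Since $C$ takes values in $\{0,1\}$, it is determined by this network modulo 2. The reduced network has finitely many hidden states and is described by $|\Sigma|n^2+2n$ bits. $\square$

**Lemma 2.** *Let the coordinates of $F:\Sigma^*\to\mathbb Z^r$ be computed by integer networks with $d$ hidden units in total. Let $G$ be a subgroup of $\mathbb Z^r$ containing $M\mathbb Z^r$, where $M\ge2$. If $F(u)\in G$ whenever $|u|\le d\log M$, then $F(u)\in G$ for all $u$.*

**Proof.** Run the networks in parallel modulo $M$. Let $H_j$ be the subgroup of $(\mathbb Z/M\mathbb Z)^d$ generated by the hidden states of the words of length at most $j$. We have $H_{j+1}=H_j+\sum_\sigma H_jU_\sigma$, so the chain is constant after its first equality. Each strict inclusion at least doubles the size. Hence $H_{\lfloor d\log M\rfloor}$ contains all hidden states. The output map induces a homomorphism to $\mathbb Z^r/G$, which vanishes on the generators of this subgroup. $\square$

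## 3. Black-Box Property Checking

Fix a function $f:\{0,1\}^r\to\{0,1\}$ and a set $K\subseteq\{1,\dots,r\}$ of *known* coordinates. We assume throughout that $f$ depends on some coordinate outside $K$. Constants in asymptotic notation may depend on $f$, $K$ and $\Sigma$.

An *instance of size $n$* is a tuple $\mathbf C=(C_1,\dots,C_r)\in\mathcal C_n^r$. Its *error language* is

$$\Psi(\mathbf C)=\{u\in\Sigma^* : f(C_1(u),\dots,C_r(u))=1\}.$$

A *checker* receives $n$ and networks for the components $C_i$ with $i\in K$. On every instance of size $n$, it must decide with probability at least $2/3$ whether $\Psi(\mathbf C)=\emptyset$. It may be adaptive and randomized, and only its queries are counted. It may sample words from any distribution chosen without knowledge of the unknown components. Labeling a sampled word costs a query.

### 3.1. Post-Learning Verification

A *post-learning* checker has a membership oracle for each component. Let $Q_{\rm post}(n)$ be the least worst-case number of queries of such a checker. The lower bound below is the classical combination-lock argument [9].

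**Proposition 1.** *For $n\ge2$, we have $\frac13|\Sigma|^{n-2}\le Q_{\rm post}(n)\le r|\Sigma|^{2n+1}$.*

**Proof.** Let $C,C'\in\mathcal C_n$ agree on all words of length at most $2n$. Lemmas 1 and 2, with $F=C-C'$ and $G=2\mathbb Z$, show that $C=C'$. Querying these words therefore identifies every component, and hence $\Psi(\mathbf C)$.

For the lower bound, choose $z,t\in\{0,1\}^r$ that differ only in one unknown coordinate, with $f(z)=0$ and $f(t)=1$. For each word $w$ of length $n-2$, let $\mathbf C^w$ equal $t$ at $w$ and $z$ elsewhere. The language $\{w\}$ has dimension at most $n-1$, so $\mathbf C^w$ is an instance of size $n$.

Run a checker that makes at most $q$ queries on the constant instance $z$. Some $w$ is queried with probability at most $q/|\Sigma|^{n-2}$. With the same random choices, the run on $\mathbf C^w$ is identical unless $w$ is queried. The probabilities of answering "empty" on these two instances differ by at least $1/3$, so $q\ge|\Sigma|^{n-2}/3$. $\square$

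### 3.2. On-the-Fly Property Checking

An *on-the-fly* checker has a membership oracle only for $\Psi(\mathbf C)$. Let $Q_{\rm fly}(n)$ be the corresponding number of queries. One such query can be simulated by $r$ component queries, so $Q_{\rm fly}(n)\ge Q_{\rm post}(n)/r$.

Given $n$ and the known components, a *complete test set* is a set of words that meets every nonempty error language of an instance with these data. Querying all of its words decides emptiness.

**Proposition 2.** *There is always a complete test set with at most $2^{r(|\Sigma|n^2+2n)}$ words.*

**Proof.** Choose one word from each nonempty error language and apply Lemma 1. $\square$

Call a finite set $W\subseteq\Sigma^*$ *isolable at size $n$* if there are instances $\mathbf C^0$ and $\mathbf C^w$, for $w\in W$, all of size $n$ and with the same known components, such that

$$\Psi(\mathbf C^0)=\emptyset,\qquad \Psi(\mathbf C^w)=\{w\}.$$

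The proof of Proposition 1 shows that $\Sigma^{n-2}$ is isolable at size $n$.

**Lemma 3.** *If $W$ is isolable at size $n$, then $Q_{\rm fly}(n)\ge|W|/3$.*

**Proof.** On $\mathbf C^0$, a checker with at most $q$ queries asks about some $w\in W$ with probability at most $q/|W|$. The oracles for $\Psi(\mathbf C^0)$ and $\Psi(\mathbf C^w)$ differ only at $w$. As in Proposition 1, it follows that $q/|W|\ge1/3$. $\square$

## 4. The Cost of On-the-Fly Checking for Linear RNN

### 4.1. Balanced Combinations

Let $Z=f^{-1}(0)$ be the set of output tuples that are not errors. Let $\Lambda$ be the subgroup of $\mathbb Z^r$ generated by the differences $z-z'$ of tuples $z,z'\in Z$ that agree on $K$.

**Definition 1.** *The pair $(f,K)$ is* balanced *if $(Z+\Lambda)\cap\{0,1\}^r=Z$.*

For $K=\emptyset$, this says that every alternating sum $z_1-z_2+\dots+z_{2k+1}$ of tuples of $Z$ that lies in $\{0,1\}^r$ lies in $Z$. That is the notion of [6]. In general, balance can be decided by finitely many tests of membership in an integer lattice.

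**Theorem 1.** *If $(f,K)$ is balanced, there is a constant $c$ such that, for every $n$ and all known components, the words of length at most $cn$ and at most one further word form a complete test set. If $K=\emptyset$, the further word is unnecessary.*

**Proof.** By balance, $t-z\notin\Lambda$ for all $z\in Z$ and $t\in\{0,1\}^r\setminus Z$. Write $\mathbb Z^r/\Lambda\cong\mathbb Z^a\times H$ with $H$ finite. Choose a multiple $M\ge2$ of $|H|$ that exceeds the absolute values of all $\mathbb Z^a$-coordinates of the images of these finitely many differences. The group $G=\Lambda+M\mathbb Z^r$ has image $M\mathbb Z^a\times\{0\}$. Therefore

$$t-z\notin G\qquad\text{for all } z\in Z,\ t\in\{0,1\}^r\setminus Z. \tag{1}$$

Put $c=2r\log M$. Let $\mathbf C$ and $\mathbf C'$ be instances of size $n$ with the same known components and with no error of length at most $cn$. For $|u|\le cn$, the tuples $\mathbf C(u)$ and $\mathbf C'(u)$ lie in $Z$ and agree on $K$, so their difference lies in $\Lambda$. By Lemmas 1 and 2, the difference lies in $G$ for every $u$. By (1), $\Psi(\mathbf C)=\Psi(\mathbf C')$.

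Thus all instances that pass the short tests have the same error language. If it is nonempty, add one of its words to the tests. If $K=\emptyset$, it is empty, because a constant instance with value in $Z$ passes the short tests. $\square$

### 4.2. Networks That Hide a Large Table

We now construct isolable sets of size $2^{n^{2-o(1)}}$. The hidden word lists a table with $m$ binary entries, together with their addresses. An automaton with about $\sqrt m$ states has room for the table in its transition matrices. However, it can remember only half of an address, and it loses that half when it consults the table. We will choose the addresses so that any two such automata of different types still enforce the correct order.

Fix an integer $\kappa\ge2$, and let $N\ge4$ be a parameter.

**Digits.** The squared Euclidean norm takes at most $N4^N$ values on $\{0,\dots,2^N-1\}^N$. As in [7], some set $\mathbb S$ of at least $2^{N^2-3N}$ of these points therefore has a common squared norm $\rho$. Let $\Gamma=\mathbb S\times\mathbb S$ be the set of *digits*, and put $g=|\Gamma|$. Then

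$$2^{2N^2-6N}\le g\le 2^{2N^2}. \tag{2}$$

For a digit $x=(\xi,\eta)$ and a *type* $\tau\in\{1,\dots,\kappa\}$, define

$$\pi_\tau(x)=\xi+\tau\eta,\qquad \pi'_\tau(x)=\xi-\tau\eta .$$

Each of these maps takes at most $\beta=((\kappa+1)2^N)^N$ values. We also use a type $0$, for which $\pi_0$ and $\pi'_0$ are the identity on $\Gamma$. A digit $y\in\Gamma$ is a *$\tau$-link from $x$ to $x'$* if

$$\pi_\tau(y)=\pi_\tau(x)\qquad\text{and}\qquad\pi'_\tau(y)=\pi'_\tau(x').$$

**Lemma 4.** *Let $x,x'\in\Gamma$.*

1. *For each type $\tau$, there is at most one $\tau$-link from $x$ to $x'$. If $x=x'$, then $x$ is such a link.*
2. *If $x\ne x'$, there is no $0$-link from $x$ to $x'$, and there is a $\tau$-link for at most one type $\tau$.*

**Proof.** The pair $(\pi_\tau(y),\pi'_\tau(y))$ determines $y$, which gives part 1. A $0$-link must equal both $x$ and $x'$.

Now write $x=(\xi,\eta)$ and $x'=(\xi',\eta')$, and let $y$ be a $\tau$-link with $\tau\ge1$. Both halves of $y$ have squared norm $\rho$, so

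$$(1-\tau^2)\rho=\langle\pi_\tau(y),\pi'_\tau(y)\rangle=\langle\xi+\tau\eta,\ \xi'-\tau\eta'\rangle .$$

Substituting $\langle\xi,\xi'\rangle=\rho-\frac12\|\xi-\xi'\|^2$ and $\langle\eta,\eta'\rangle=\rho-\frac12\|\eta-\eta'\|^2$ gives

$$\frac{\|\xi-\xi'\|^2}{\tau}-\tau\|\eta-\eta'\|^2=2\langle\eta,\xi'\rangle-2\langle\xi,\eta'\rangle .$$

The right side does not depend on $\tau$. If $x\ne x'$, the left side is strictly decreasing for $\tau>0$. $\square$

**Words.** Number the digits from $0$ to $g-1$ in any order. Regard the *addresses* $X=\Gamma^N$ as the integers modulo $m=g^N$, written with the least significant digit first.

For now, we work over the alphabet consisting of $\Gamma$ and two *marks*, $\circ$ and $\bullet$. A word is *well formed* if it can be written as

$$u=e_1x^1e_2x^2\cdots e_\ell x^\ell,$$

where $\ell\ge1$, the $e_i$ are marks, the $x^i$ are addresses, $x^\ell=0$, and $x^i\neq0$ for $1\le i<\ell$. Put $x^0=0$, and let $\hat x^i=x^{i-1}+1 \bmod m$ be the *expected* value of $x^i$. Subscripts on addresses denote their digits.

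Let $W$ be the set of well-formed words with $x^i=\hat x^i$ for all $i$. Such a word lists every address exactly once. Hence $W$ consists of $2^m$ words $w_T$, one for each table $T:X\to\{\circ,\bullet\}$, where $w_T$ has marks $e_i=T(x^i)$.

For a vector of types $\boldsymbol\tau=(\tau_1,\dots,\tau_N)\in\{0,\dots,\kappa\}^N$, define two kinds of languages:

- $L_{\boldsymbol\tau}$ consists of the well-formed words such that, for all $i$ and $j$, there is a $\tau_j$-link $y^i_j$ from $\hat x^i_j$ to $x^i_j$.
- $L^T_{\boldsymbol\tau}$ consists of the words of $L_{\boldsymbol\tau}$ that also satisfy $e_i=T(y^i_1,\dots,y^i_N)$ for all $i$.

We write type vectors as strings, so that $b^ja^{N-j}$ has $j$ entries $b$ followed by $N-j$ entries $a$.

**Lemma 5.**

1. *For all $\boldsymbol\tau$ and $T$, we have $W\subseteq L_{\boldsymbol\tau}$ and $W\cap L^T_{\boldsymbol\tau}=\{w_T\}$.*
2. *Suppose that $u\notin W$ lies in some $L_{\boldsymbol\tau}$. Then there are a nonempty set $J_u\subseteq\{1,\dots,N\}$ and a map $\theta_u:J_u\to\{1,\dots,\kappa\}$ such that, for every $\boldsymbol\tau$,*

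$$u\in L_{\boldsymbol\tau}\iff \tau_j=\theta_u(j)\ \text{ for all } j\in J_u .$$

**Proof.** On a word of $W$, Lemma 4(1) shows that all links exist and that $y^i_j=x^i_j$. This proves part 1.

For part 2, let $J_u$ be the set of $j$ such that $x^i_j\ne\hat x^i_j$ for some $i$. It is nonempty because $u$ is well formed and is not in $W$. Membership in $L_{\boldsymbol\tau}$ imposes a separate condition on each $\tau_j$. For $j\notin J_u$, every type satisfies it. For $j\in J_u$, some type satisfies it by hypothesis, and Lemma 4(2) shows that this type is unique and nonzero. $\square$

**Lemma 6.** *Suppose that $\boldsymbol\tau$ has at most one zero entry. Then $L^T_{\boldsymbol\tau}$ is accepted by a UFA, and $L_{\boldsymbol\tau}$ by a DFA with partial transition function, each with at most $4(N+1)g\beta^N$ states.*

**Proof.** A state consists of:

- the number $j\in\{0,\dots,N\}$ of digits read in the current address;
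- a carry bit;
- a flag recording whether all these digits were $0$;
- registers $s_1,\dots,s_N$.

Initially $j=N$, the carry is $0$, the flag is false, and $s_k=\pi_{\tau_k}(\hat x^1_k)$, where $\hat x^1$ is the address $1$. The accepting states are those with $j=N$ and a true flag. They have no outgoing transitions. A mark can be read only when $j=N$ and the flag is false. It sets $j$ to $0$, the carry to $1$, and the flag to true. A digit can be read only when $j<N$, and it increments $j$ and updates the flag. These rules enforce that the input is well formed.

The UFA treats the registers as follows.

- On a mark $e$, it chooses an address $y$ with $T(y)=e$ and $\pi_{\tau_k}(y_k)=s_k$ for all $k$. It then sets $s_k:=\pi'_{\tau_k}(y_k)$ for all $k$.
- On the $k$-th digit $d$ of an address, it requires $\pi'_{\tau_k}(d)=s_k$. It adds the carry to $d$ in base $g$, obtaining a digit $d^+$ and a new carry, and sets $s_k:=\pi_{\tau_k}(d^+)$.

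Just before $e_i$, the registers hold $\pi_{\tau_k}(\hat x^i_k)$. A choice $y$ at $e_i$ therefore survives the reading of $x^i$ exactly when $T(y)=e_i$ and each $y_k$ is a $\tau_k$-link from $\hat x^i_k$ to $x^i_k$. Thus the automaton accepts $L^T_{\boldsymbol\tau}$. By Lemma 4(1), it is unambiguous.

The DFA leaves the registers unchanged on marks. On the $k$-th digit $d$, it requires that some $y\in\Gamma$ satisfy $\pi_{\tau_k}(y)=s_k$ and $\pi'_{\tau_k}(y)=\pi'_{\tau_k}(d)$. It then performs the same update as the UFA. It accepts $L_{\boldsymbol\tau}$.

For fixed $j$, each register ranges over the image of a single map $\pi_{\tau_k}$ or $\pi'_{\tau_k}$. This image has size at most $\beta$ if $\tau_k\neq0$, and size $g$ otherwise. The bound follows. $\square$

**Encoding.** Encode the $g+2$ symbols by distinct words of length $\lceil\log(g+2)\rceil$ over two letters of $\Sigma$. From now on, $W$, $w_T$, $L_{\boldsymbol\tau}$ and $L^T_{\boldsymbol\tau}$ denote their encoded versions. The encoding is injective, so Lemma 5 remains true.

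An automaton can decode by storing the part of the current code word read so far. This preserves determinism and unambiguity, and multiplies the number of states by less than $4g$. The automata of Lemma 6 then have fewer than

$$B=16(N+1)g^2\beta^N$$

states. By (2), there is a constant $c_1$, depending only on $\kappa$, such that

$$\log(2NB)\le N^3+c_1N^2,\qquad \log m\ge 2N^3-6N^2 .$$

Given a sufficiently large $n$, take the largest $N$ with $N^3+c_1N^2\le\log n$. Then $N\le(\log n)^{1/3}$, and maximality gives $N^3\ge\log n-O(N^2)$. Consequently,

$$2NB\le n\qquad\text{and}\qquad m\ge n^2\,2^{-O((\log n)^{2/3})}. \tag{3}$$

### 4.3. Cancelling the Common Words

The constant type vectors $1^N,\dots,\kappa^N$ give languages that intersect pairwise in $W$. This is enough for inclusion, as Section 5.1 shows. For an arbitrary unbalanced combination, we need pairwise disjoint languages instead. We cannot simply subtract $W$, since a nonempty finite language has dimension greater than the length of its longest word. The next lemma cancels $W$ at the price of adding other words, whose types we control.

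**Lemma 7.** *For distinct nonzero types $a$ and $b$, let*

$$R_{a,b}=\sum_{j=1}^{N-1}L_{b^ja^{N-j}}-\sum_{j=1}^{N}L_{b^{j-1}0\,a^{N-j}} .$$

*Then $R_{a,b}(u)=-1$ for $u\in W$, and $R_{a,b}(u)\in\{0,1\}$ for $u\notin W$. If $R_{a,b}(u)=1$, then $\theta_u$ is defined and takes its values in $\{a,b\}$.*

**Proof.** On $W$ every term equals $1$, and the value is $(N-1)-N=-1$.

Let $u\notin W$. By Lemma 5(2), all terms vanish unless $\theta_u$ is defined and takes its values in $\{a,b\}$. Assume that it does. Let $j_b$ be the largest $j\in J_u$ with $\theta_u(j)=b$, or $0$ if there is none. Let $j_a$ be the smallest $j\in J_u$ with $\theta_u(j)=a$, or $N+1$ if there is none. Then

$$u\in L_{b^ja^{N-j}}\iff j_b\le j<j_a,\qquad u\in L_{b^{j-1}0\,a^{N-j}}\iff j_b<j<j_a .$$

If $j_b>j_a$, both sums vanish. Otherwise $j_b<j_a$. Writing $[\cdot]$ for the truth value of a condition, the first sum equals $j_a-j_b-[j_b=0]-[j_a=N+1]$, and the second equals $j_a-j_b-1$. Hence

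$$R_{a,b}(u)=1-[j_b=0]-[j_a=N+1].$$

The two conditions cannot both hold, because $J_u\ne\emptyset$. $\square$

We obtain any fixed number of networks that violate disjoint requirements on the same single word.

**Proposition 3.** *Fix $p\ge1$. For all sufficiently large $n$, there are an integer $m\ge n^2\,2^{-O((\log n)^{2/3})}$, a set $W$ of $2^m$ words of length at least $m$, and languages $P_v,A^w_v\in\mathcal C_n$, for $1\le v\le p$ and $w\in W$, such that:*

1. *the sets $W,P_1,\dots,P_p$ are pairwise disjoint;*
2. *$A^w_v\setminus P_v=\{w\}$ for all $v$ and $w$.*

*The implied constant depends only on $p$.*

**Proof.** Use the construction above with $\kappa=3p$ and with $N$ as in (3). Define

$$P_v=L_{(3v)^N}+R_{3v-2,\,3v-1},\qquad A^{w_T}_v=L^T_{(3v)^N}.$$

The function $P_v$ is a signed sum of $2N$ languages of dimension at most $B$. By (3), both $P_v$ and $A^w_v$ have dimension at most $n$.

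On $W$, we have $P_v=1-1=0$. Let $u\notin W$. The $2p$ numbers $L_{(3v)^N}(u)$ and $R_{3v-2,3v-1}(u)$ lie in $\{0,1\}$. If one of them equals $1$, then the nonempty range of $\theta_u$ is contained in $\{3v\}$ or in $\{3v-2,3v-1\}$, respectively. These $2p$ sets are disjoint, so at most one of the numbers equals $1$. Hence the $P_v$ are languages, and part 1 holds.

The same argument gives $A^w_v\setminus W\subseteq L_{(3v)^N}\setminus W\subseteq P_v$. Therefore $A^w_v\setminus P_v=A^w_v\cap W=\{w\}$, by Lemma 5(1). $\square$

### 4.4. The Dichotomy

**Theorem 2.** *Suppose that $(f,K)$ is not balanced. For all sufficiently large $n$, there are an integer $m\ge n^2\,2^{-O((\log n)^{2/3})}$ and a set of $2^m$ words of length at least $m$ that is isolable at size $n$.*

**Proof.** The generating set of $\Lambda$ is closed under negation. Hence some $t\in\{0,1\}^r\setminus Z$ can be written as

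$$t=z_0+\sum_{v=1}^p(z_v-z'_v),$$

where $z_0,z_v,z'_v\in Z$, and $z_v$ agrees with $z'_v$ on $K$. Repetitions are allowed, and $p$ depends only on $(f,K)$.

Apply Proposition 3 with $n'=\lfloor(n-1)/(2p)\rfloor$ in place of $n$, and define

$$\mathbf C^0(u)=z_0+\sum_{v=1}^pP_v(u)(z'_v-z_0),\qquad \mathbf C^w(u)=\mathbf C^0(u)+\sum_{v=1}^pA^w_v(u)(z_v-z'_v).$$

Every coordinate has dimension at most $1+2pn'\le n$. The coordinates of $\mathbf C^w$ in $K$ equal those of $\mathbf C^0$. The two parts of Proposition 3 give the following values.

| Word $u$ | $\mathbf C^0(u)$ | $\mathbf C^w(u)$ |
|---|---|---|
| $u=w$ | $z_0$ | $t$ |
| $u\in P_v\cap A^w_v$ | $z'_v$ | $z_v$ |
| $u\in P_v\setminus A^w_v$ | $z'_v$ | $z'_v$ |
| any other word | $z_0$ | $z_0$ |

All entries lie in $\{0,1\}^r$, so both tuples are instances of size $n$. The only entry outside $Z$ is $t$. Thus $\Psi(\mathbf C^0)=\emptyset$ and $\Psi(\mathbf C^w)=\{w\}$. $\square$

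**Theorem 3.** *Fix $\Sigma$ with $|\Sigma|\ge2$, and fix $(f,K)$ such that $f$ depends on a coordinate outside $K$. For components in $\mathcal C_n$, we have $Q_{\rm post}(n)=2^{\Theta(n)}$, and:*

1. *if $(f,K)$ is balanced, then $Q_{\rm fly}(n)=2^{\Theta(n)}$;*
2. *otherwise, for all sufficiently large $n$,*

$$n^2\,2^{-O((\log n)^{2/3})}\ \le\ \log Q_{\rm fly}(n)\ \le\ r(|\Sigma|n^2+2n).$$

**Proof.** Proposition 1 gives the estimate for $Q_{\rm post}$ and the lower bound in part 1. Theorem 1 gives the upper bound in part 1. Part 2 follows from Theorem 2, Lemma 3 and Proposition 2. $\square$

### 4.5. Consequences for the PAC Guarantee

Let $\epsilon^*(n)$ be the supremum of the numbers $\epsilon$ with the following property. For every choice of known components, there is a distribution $\mathcal D$ on $\Sigma^*$ such that every instance of size $n$ with these components satisfies

$$\mathbb P_{u\sim\mathcal D}[u\in\Psi(\mathbf C)]\le\epsilon\quad\Longrightarrow\quad\Psi(\mathbf C)=\emptyset .$$

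This is the accuracy at which the guarantee of [1] excludes all errors, under the most favorable sampling distribution.

**Corollary 1.** *Under the assumptions of Theorem 3, $\epsilon^*(n)=2^{-\Theta(n)}$ if $(f,K)$ is balanced, and $\epsilon^*(n)=2^{-n^{2-o(1)}}$ otherwise.*

**Proof.** The uniform distribution on a nonempty complete test set $S$ works for every $\epsilon<1/|S|$. If $W$ is isolable, every distribution gives some $w\in W$ probability at most $1/|W|$, so $\epsilon^*(n)\le1/|W|$. In the balanced case, use Theorem 1 and the isolable set $\Sigma^{n-2}$. In the other case, use Proposition 2 and Theorem 2. $\square$

The first equivalence test of Bounded-$L^*$ draws $\mu_1=\lceil\epsilon^{-1}\ln(2/\delta)\rceil$ words [1]. If it samples uniformly from a complete test set $S$, with $\epsilon=1/|S|$, it meets any nonempty error language with probability at least $1-\delta/2$. Stopped at its first positive answer, the algorithm of [1] therefore attains the upper bounds $2^{O(n)}$ and $2^{O(n^2)}$ for fixed $\delta$. The cost in the unbalanced case comes from observing only the combined output, and changing the learning algorithm cannot remove it.

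## 5. Case Studies

### 5.1. Inclusion in a Regular Property

Inclusion corresponds to $f(x_1,x_2)=x_1\wedge\neg x_2$. The identity $(1,0)=(0,0)+\big((1,1)-(0,1)\big)$ shows that it is unbalanced, whether or not the second component is known. In this case ordinary automata suffice for the lower bound.

**Corollary 2.** *For all sufficiently large $n$, there is a DFA $P$ with at most $n$ states such that deciding $C\subseteq P$ by queries to $C\cap\overline P$ requires $2^{n^{2-o(1)}}$ queries. This holds even if $P$ is known and $C$ is promised to have a UFA with at most $n$ states. With queries to $C$, at most $|\Sigma|^{2n+1}$ suffice.*

**Proof.** Take $\kappa=2$ and $N$ as in (3). Let $P$ be the complement of $L_{(2,\dots,2)}$. After adding a sink state, its DFA has at most $B\le n$ states. The language $C^T=L^T_{(1,\dots,1)}$ has a UFA with at most $n$ states, and Lemma 5 gives $C^T\cap\overline P=\{w_T\}$. Apply the proof of Lemma 3 to these instances, with $C=\emptyset$ as the instance without errors. The last assertion follows from the proof of Proposition 1. $\square$

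### 5.2. Equivalence and Multiclass Classification

For the equivalence of two unknown networks, $Z=\{(0,0),(1,1)\}$, which is balanced. On the fly, equivalence thus costs $2^{\Theta(n)}$ queries, although each of its two inclusions costs $2^{n^{2-o(1)}}$.

A similar contrast holds for $r\ge2$ unknown networks that each recognize one class. The requirement that *exactly one* of them accept each word is balanced, because adding an element of $\Lambda$ preserves the sum of the coordinates. The requirement that *at most one* accept is unbalanced, because $Z$ contains the zero vector and the unit vectors but no sum of two unit vectors.

### 5.3. The Effect of Knowing the Requirements

Consider the requirement $C_1=C_2\cap C_3$. If all components are unknown, the identity $(0,1,1)=(0,1,0)+(0,0,1)-(0,0,0)$ shows that the problem is unbalanced. If $C_2$ and $C_3$ are known, then $\Lambda=\{0\}$ and the problem is balanced. Revealing the requirements therefore changes the regime here, whereas for inclusion it does not.

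### 5.4. A Hard Combination That Does Not Contain Inclusion

The following relation is a known example from the study of constraint sparsification. Let $r=9$ and $K=\emptyset$, and let $Z$ consist of the five $3\times3$ permutation matrices other than the identity. The identity matrix is the sum of the three transpositions minus the two 3-cycles. The problem is therefore unbalanced, and costs $2^{n^{2-o(1)}}$ queries.

Two distinct permutations of three points agree in at most one place. Hence, for $z_1,z_2,z_3\in Z$, the matrix $z_1-z_2+z_3$ has a negative entry unless $z_2\in\{z_1,z_3\}$. If substituting constants and literals in $f$ produced $x_1\wedge\neg x_2$, some such sum would lie in $\{0,1\}^9\setminus Z$. So this case cannot be derived from Corollary 2 by substitution.

## 6. Related Work

Exponential bounds for testing deterministic machines go back to Moore [9], Vasilevskii [10] and Chow [11]. They underlie black-box checking [4]. Grey-box checking [12] considers systems with both known and unknown deterministic components, and is the closest earlier model to ours. For a fixed number of unknown $n$-state DFA, enumeration gives a complete test set of size $2^{O(n\log n)}$. No lower bound for that setting can therefore reach the one in Theorem 3.

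Complete test suites for weighted automata are developed by Kocsis and Rot [13] and by Kocsis, Koenders, Moerman and Rot [14]. They address equivalence with a known specification, which is a balanced problem in our classification. Property-directed verification of RNN [15] learns a surrogate of the network itself, and so uses the separate access of Section 3.1.

Balanced relations were introduced in [6] to obtain linear sparsification of Boolean constraint problems. Related algebraic bounds appear in [16], and chain arguments are applied to constraint learning in [17]. Theorem 1 adapts these ideas to networks. For constraint problems, the extremal quantities behave quite differently: over general finite domains, every rational exponent at least 1 occurs [18], and superlinear lower bounds are the subject of [19]. Our construction uses nondeterminism and cancellation, and implies no lower bound for those quantities.

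The use of spheres to exclude nontrivial configurations is due to Behrend [7]. It is also the basis of the graph constructions of Ruzsa and Szemerédi [20] and of Alon, Moitra and Sudakov [21]. Lemma 4 belongs to this tradition. To our knowledge, its use for storing tables in unambiguous automata, the cancellation in Lemma 7 and the resulting dichotomy are new.

## 7. Conclusions

Post-learning and on-the-fly checking give the same PAC assurance, but the cost of strengthening it to the absence of errors can differ superpolynomially. For linear second-order RNN with outputs in $\{0,1\}$, this happens exactly for the unbalanced combinations. Each of them, including language inclusion, needs $2^{n^{2-o(1)}}$ queries on the fly, against $2^{\Theta(n)}$ with separate access. A checker that aims at completeness should therefore keep the outputs of the individual components whenever they are available.

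The lower bound carries over to any class that contains these networks at the same size. The upper bounds count queries rather than running time, and we do not claim them for thresholded or nonlinear networks. We leave open whether the factor $2^{O((\log n)^{2/3})}$ in Theorem 3 can be removed, and how Boolean combinations are classified when every component must be a small DFA.
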